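\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\negl}{K^{-\omega(1)}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{Long Joint Training Ends Modality Competition in Multi-modal Fusion: A Short Proof of the $O(1/K^2)$ Bound via an Error Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
A network trained jointly on two modalities may learn only one of them. For a sparse coding model with $K$ classes, Tang, Xu, Liu and Chen state that balancing the Effective Competitive Strength (ECS) of the modalities before fusion lowers the test error from $\Omega(1/K)$ to $O(1/K^2)$. Their statement puts no condition on the length of joint training. We show that it is false in that generality, so it cannot be proved exactly as printed. We then prove its conclusion, that both modalities are learned and the error is $O(1/K^2)$, under explicit conditions on the parameters and the training length. These conditions restrict the model, but the balance hypothesis is no longer needed. The proof follows gradient descent on a finite sample from Gaussian initialization. It consists of one induction, which bounds the total error that an encoder can accumulate, and a pigeonhole step. It uses no tensor power bound and no earlier result on training dynamics.
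\end{abstract}}
\maketitle

\section{Introduction}

Multi-modal learning combines several views of an input so that one view can make up for the failure of another. Joint training does not always achieve this~\cite{wang}. Huang et al.~\cite{huang} explain the failure by \textit{modality competition}: for each class, the encoder that starts ahead fits the data, and the other is left with almost no gradient.

Tang et al.~\cite{tang} study a remedy in two stages. Stage~I trains encoders separately, and Stage~II trains them jointly. Their main theorem (Test Error under Balanced Learning, \cite[Theorem~3.7]{tang}) says that if Stage~I leaves the two ECS values nearly equal, then both modalities are learned and the test error is $O(1/K^2)$. Their route goes through the tensor power bound and the analysis of~\cite{huang}. This leads to our question: \textit{can the error bound be proved without following the race between the encoders?}

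Our answer uses the samples on which there is no race. On a fraction $\Theta(1/K)$ of each class, one modality is uninformative and only the other can supply the label. These samples keep a constant error until that other modality is learned. Error makes the corresponding feature weights grow, and those weights cannot exceed $O(\log K)$. Hence the error cannot persist.

The paper makes three contributions.
\begin{itemize}
\item We give a short, self-contained proof that both modalities are learned and the test error is $O(1/K^2)$ (Theorem~\ref{thm:main}). It covers balanced and unbalanced Stage~I schedules alike.
\item We show that balance alone is not enough. From a balanced state, the error can remain $\Theta(1/K)$ over a polynomially long range of training times (Theorem~\ref{thm:fail}).
\item We state where the result \textbf{falls short of full strength}. A condition on training length is unavoidable. We also assume a parameter regime narrower than that of~\cite{huang}, and we do not show that this narrowing is necessary (Section~\ref{sec:scope}).
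\end{itemize}

\section{Related Work and Background}

\subsection{Theory of Imbalanced Multimodal Learning}
The data model and network come from Huang et al.~\cite{huang}, who build on the multi-view model of Allen-Zhu and Li~\cite{azl}. The two-stage formulation and the $O(1/K^2)$ claim are due to~\cite{tang}. Zhang, Latham and Saxe~\cite{zhang} show that late-fusion \emph{linear} networks pass through a unimodal phase, which is transient when data are plentiful. Our two theorems exhibit the same behavior in a nonlinear model with many classes.

The proof in~\cite{tang} is deferred to a supplement that is absent from the version available to us, and we know of no other proof. Our claim of simplicity therefore refers to the route described in its main text.

\subsection{Techniques from Feature Learning}
Three of our tools are borrowed. \textbf{Weight decomposition} into initialization, signal and remainder follows Cao et al.~\cite{cao}. \textbf{Logarithmic ceilings} on feature weights appear in~\cite{azl,cao,chid}. \textbf{Charging accumulated error to weight growth} is the idea of Novikoff's perceptron proof~\cite{novikoff}, and it is used for multi-view data in~\cite{azl}.

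In~\cite{azl,huang}, the analysis begins with a tensor power phase that selects a winning feature. We apply the charging argument from the first step to every neuron of both encoders. No phases or winners are then needed.

\subsection{Background: Effective Competitive Strength}
In the notation of Section~\ref{sec:model}, the ECS of modality $r$ for class $j$ is
\[
\Lambda_{j,r}=\max_l\ip{w_{j,l,r}}{\Mb^r_j}_+\cdot d_{j,r}(\mathcal D)^{1/(q-2)},
\qquad d_{j,r}(\mathcal D)=\frac{1}{n\beta^{q-1}}\sum (x^r_j)^q .
\]
The sum runs over the training samples of class $j$ whose two modalities are sufficient. The \textit{Competition Breaking} condition of~\cite{tang} asks that, after unimodal training of the weaker encoder,
\begin{equation}\label{eq:window}
(1+\beta)^{-1}<\Lambda_{j,1}/\Lambda_{j,2}<1+\beta .
\end{equation}

\section{Theoretical Framework for the Error Bound}

We fix the model (Section~\ref{sec:model}), introduce the error budget (Section~\ref{sec:budget}), and state its consequences for the test error (Section~\ref{sec:results}). All proofs are in Section~\ref{sec:methods}.

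Throughout, $K\to\infty$ and $\tilde O$ hides factors $\polylog(K)$. A quantity is \emph{negligible} if it is $\negl$, and \emph{w.h.p.}\ means outside an event of negligible probability.

\subsection{Two-Stage Training Formulation}\label{sec:model}

\noindent\textbf{Data.}
The label $y$ is uniform on $[K]$. Given $y$, the modalities $r=1,2$ are independent. The \emph{type} of modality $r$ is \emph{insufficient} with probability $\mu_r$ and \emph{sufficient} otherwise. Its input is
\[
\Xb^r=\Mb^r x^r+g^r ,
\]
where $\Mb^r\in\mathbb R^{d_r\times K}$ has orthonormal columns $\Mb^r_j$ and $g^r\sim\mathcal N(0,\sigma_g^2I)$ is independent noise. The vector $x^r\ge0$ is the sparse code plus the feature noise of~\cite{huang}. Given $y$ and the type, its coordinates are independent and obey the following rules.
\begin{itemize}
\item If $r$ is sufficient, the target coordinate $x^r_y$ follows one of finitely many laws on $[1,C]$, which do not depend on $K$. If $r$ is insufficient, $x^r_y\le\gamma$.
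\item Each coordinate $k\ne y$ is \emph{active} with probability $s/K$. An active coordinate lies in $[\Omega(1),c]$ if $r$ is sufficient, and is at most $\rho$ otherwise. An inactive coordinate is at most $\alpha$.
\end{itemize}
Here $C\ge1$ and $0<c<1/2$ are constants, and $\alpha\le\rho=o(1)$.

\smallskip\noindent\textbf{Network and training.}
The smoothed ReLU is given by $\sigma(0)=0$ and $\sigma'(x)=\min\{1,(x_+/\beta)^{q-1}\}$, where $q\ge3$ is a fixed integer and $1/\polylog(K)\le\beta\le1$. Each encoder has $m\le\polylog(K)$ neurons per class. With the fixed classifier of~\cite{huang}, a nonempty set $R\subseteq\{1,2\}$ of modalities produces the logits
\[
f_j=\sum_{r\in R}\sum_{l=1}^m\sigma(\ip{w_{j,l,r}}{\Xb^r}),\qquad p=\mathrm{softmax}(f).
\]
The neurons start at independent points $w^0\sim\mathcal N(0,\sigma_0^2I)$. A step is a gradient step of size $\eta\le1$ on the mean cross-entropy of $n$ independent samples. Stage~I makes $T^{(r)}_{\rm pre}\ge0$ steps with $R=\{r\}$ for each $r$. Stage~II makes $T_{\rm joint}$ steps with $R=\{1,2\}$. We write $T$ for the total number of steps. The test error is $\Pr(\exists k\ne y: f_k\ge f_y)$.

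\begin{assumption}[Parameter Regime]\label{ass}
For some constant $\varepsilon>0$, with $N=K^\varepsilon$:
\begin{enumerate}
\item[(A1)] $\mu_1,\mu_2=\Theta(1/K)$, $d_1,d_2\le\poly(K)$, and $n$ is a polynomial in $K$ of large enough degree.
\item[(A2)] $s\ge N$, and each of $\gamma$, $sK^{2c-1}$ and $\kappa\sqrt s$ is at most $N^{-5}$, where $\kappa=s/\sqrt K+\alpha\sqrt K+\sigma_g$.
\item[(A3)] The scales $\lambda_r=\sigma_0(s+\sigma_g^2d_r)^{1/2}$ of the initial pre-activations satisfy $N^{-1/q}\le\lambda_r\le K^{-\Omega(1)}$.
\end{enumerate}
\end{assumption}

This assumption is in force from now on. Put $L=\log(K^2N^3)$. From (A2) we get $N^6\le K$ and $\alpha,\sigma_g\le N^{-5}$, as well as
\begin{equation}\label{eq:L}
(s/K)\,e^{cL}\le N^{-7/2},\qquad cL\le(1-4\varepsilon)\log K .
\end{equation}

We treat the \emph{own-class coordinates} $\ip{w^0_{j,l,r}}{\Mb^r_j}$ as arbitrary fixed numbers of modulus at most $\sigma_0\log K$. The Gaussian initialization obeys this bound w.h.p. Our results thus hold for it, and they also hold after conditioning on balanced values of these coordinates.

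\subsection{Formalizing Progress with an Error Budget}\label{sec:budget}

Write each neuron $w=w_{j,l,r}$ as
\[
w=w^0+a\,\Mb^r_j+u,\quad u\perp\Mb^r_j,\qquad\text{and set}\qquad F_{j,r}(x)=\sum_{l=1}^m\sigma(a_{j,l,r}\,x).
\]
On $[0,\infty)$ the function $F_{j,r}$ is convex and nondecreasing, and $F_{j,r}(0)=0$.

\begin{definition}[Regular State]
The weights are \emph{regular} if, for all $j,l,r$,
\[
a\ge-1/N,\qquad \|u\|\le 1/(N\sqrt s),\qquad F_{j,r}(1)\le L .
\]
\end{definition}
The initial state is regular. In a regular state $a\le L+1$, and $F_{j,r}(x)\le xL$ for $x\in[0,1]$ by convexity.

Let $H$ consist of the label, the two types and the two target coordinates of a fresh sample. All expectations below are over a fresh sample.

\begin{definition}[Error Budget]
For a step that uses the set $R$, let
\[
\ell=\frac{K}{K+\exp\sum_{r\in R}F_{y,r}(x^r_y)},\qquad
e_j=\E[\ell\,\one\{y=j\}],\qquad
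e_{j,r}=\E[\ell\,\one\{y=j,\ r\text{ sufficient}\}],
\]
except that $e_{j,r}=0$ when $r\notin R$. The \emph{error budget} is $B_{j,r}=\eta\sum_{t<T}e^{(t)}_{j,r}$.
\end{definition}
The number $\ell$ depends on the sample only through $H$. It stands in for the softmax error $1-p_y$. Two routine lemmas dispose of the randomness.

\begin{lemma}[Initialization and Sampling]\label{lem:conc}
There is a constant $c_0>0$ such that, w.h.p.\ over the initialization and the training set, the following hold.
\begin{enumerate}
\item[(a)] For each neuron, conditionally on any value of $H$, we have $|\ip{w^0}{\Xb^r}|\le\lambda_r\log K$ w.h.p. If $r$ is sufficient, then also $\ip{w^0}{\Xb^r}\ge c_0\lambda_r$ with conditional probability at least $1/7$.
\item[(b)] At every regular state and for every $R$, the empirical and population gradients differ in norm by at most $K^{-5}$.
\end{enumerate}
\end{lemma}
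All later statements are made on this event.

\begin{lemma}[Typical Samples]\label{lem:typ}
At a regular state, conditionally on any value of $H$, a fresh sample is w.h.p.\ \emph{typical}. This means that every neuron satisfies $|\ip{w^0}{\Xb^r}|\le\lambda_r\log K$ and
\begin{equation}\label{eq:pre}
\ip{w}{\Xb^r}=a\,x^r_j+\ip{w^0}{\Xb^r}\pm O(1/N).
\end{equation}
On a typical sample, for all $j$ and $R$,
\begin{equation}\label{eq:logit}
f_j=\sum_{r\in R}F_{j,r}(x^r_j)\pm K^{-\Omega(1)} .
\end{equation}
\end{lemma}

The next lemma contains all of the dynamics.

\begin{lemma}[Bounded Budget]\label{lem:budget}
Every schedule with $\eta T\le K^2N^2$ stays regular. For each neuron there are numbers $D^{(t)}\ge0$ such that
\begin{gather}
\Omega(\lambda_r^{q-1})\,e^{(t)}_{j,r}\le D^{(t)}\le 4C\,\sigma'\big(Ca^{(t)}_++2\lambda_r\log K\big)\,e^{(t)}_{j,r},\label{eq:D}\\
a^{(t_2)}-a^{(t_1)}=\eta\sum_{t_1\le t<t_2}D^{(t)}\pm O(N^{-3/2})\qquad(0\le t_1\le t_2\le T).\label{eq:a}
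\end{gather}
Moreover, $B_{j,r}=O(\lambda_r^{1-q}\log K)=o(N)$ for all $j,r$.
\end{lemma}
In particular, by~\eqref{eq:a}, no value $F_{j,r}(x)$ with $x\in[0,C]$ falls by more than $o(1)$ over any time interval.

\subsection{Impact of Training Length on Test Error}\label{sec:results}

\subsubsection{Failure Scenario: Balance with a Short Stage II}

\begin{theorem}[Balance Does Not Suffice]\label{thm:fail}
There is an instance satisfying Assumption~\ref{ass}, with $\mu_1=\mu_2=1/K$, for which the following holds w.h.p. Suppose that Stage~I trains at most one encoder, has $\eta T_{\rm pre}\le K^2$, and ends with~\eqref{eq:window} for every class. Then, whenever $K^{1+\varepsilon}\le\eta T_{\rm joint}\le K^2$, the test error is $1/K\pm\negl$. The hypothesis is met, for example, when all own-class coordinates equal $\sigma_0$ and $T_{\rm pre}=0$.
\end{theorem}

\subsubsection{Learning Both Modalities}

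\begin{theorem}[Test Error after a Long Stage II]\label{thm:main}
Under Assumption~\ref{ass}, the following holds w.h.p.\ for all schedules with
\[
\eta T_{\rm joint}\ge K^{2+\varepsilon}\qquad\text{and}\qquad \eta T\le K^{2+2\varepsilon},
\]
whether or not they satisfy~\eqref{eq:window}. At the end of training, each encoder $r$ used alone has test error at most $\mu_r+\negl$. The fused network satisfies
\[
\mathrm{Error}_{\rm test}\le\mu_1\mu_2+\negl=O(1/K^2).
\]
\end{theorem}

\section{Methods}\label{sec:methods}

\subsection{Overview}
We first prove the two routine lemmas, then the budget bound, and then the theorems. The outside tools are the standard Gaussian, chi-square, Hoeffding and Bernstein tail bounds, and the Berry--Esseen theorem~\cite{feller}. We use the latter in this form: a sum of independent centered variables, each bounded by $b$ and with total variance $V$, is within Kolmogorov distance $O(b/\sqrt V)$ of $\mathcal N(0,V)$.

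\subsection{Concentration}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
(a) Fix a neuron, a label and a type. There are polynomially many such choices. Let $b_k=\ip{w^0}{\Mb^r_k}$. For $k\ne y$ the conditional mean $\bar x_k$ of $x^r_k$ is at most $s/K+\alpha$, so $\sum_{k\ne y}\bar x_k^2\le\kappa^2\le1$. Hence, w.h.p.\ over $w^0$,
\[
\max_k|b_k|\le\sigma_0\log K,\quad
\Big|\sum_{k\ne y}b_k\bar x_k\Big|\le2\sigma_0\log K,\quad
\sum_{k\ne y}b_k^2=\Theta(\sigma_0^2K),\quad
\|w^0\|^2=\Theta(\sigma_0^2d_r).
\]
Given $H$, the variable $\ip{w^0}{\Xb^r}$ is then the sum of three parts. The first is its mean, which is $O(\sigma_0\log K)=o(\lambda_r)$. The second is $S=\sum_{k\ne y}b_k(x^r_k-\bar x_k)$. The third is an independent centered Gaussian of variance $\Theta(\sigma_0^2\sigma_g^2d_r)$.

The summands of $S$ are bounded by $\sigma_0\log K$. The variance of each $x^r_k$ is $O(s/K)$, and it is $\Theta(s/K)$ if $r$ is sufficient. So $S$ has variance $O(\sigma_0^2s)$, and $\Theta(\sigma_0^2s)$ if $r$ is sufficient. The Bernstein and Gaussian tail bounds give the first claim.

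If $r$ is sufficient, $S$ is within Kolmogorov distance $O(\log K/\sqrt s)=o(1)$ of a Gaussian. Adding an independent Gaussian cannot increase this distance. The centered total therefore exceeds its standard deviation $\Theta(\lambda_r)$ with probability at least $0.158-o(1)>1/7$.

(b) We have $\|\Xb^1\|+\|\Xb^2\|\le\poly(K)$ outside a set of inputs of negligible probability. This set contributes negligibly to the population gradient, by Cauchy--Schwarz, and w.h.p.\ it contains no training sample. For every other input, the gradient is bounded by $\poly(K)$ and is $\poly(K)$-Lipschitz in the weights. The regular states lie in a ball whose radius and dimension are $\poly(K)$, so they have a $1/\poly(K)$-net of size $\exp(\poly(K))$. None of these polynomials depends on $n$. Apply Hoeffding's inequality to each gradient coordinate at each point of the net, and take a union bound.
\end{proof}

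\begin{proof}[Proof of Lemma~\ref{lem:typ}]
W.h.p.\ at most $2s$ coordinates are active. Then $\|x^r\|=O(\sqrt s)$, so $|\ip{u}{\Mb^rx^r}|=O(1/N)$. The Gaussian $\ip{w-w^0}{g^r}$ has standard deviation at most $(L+2)\sigma_g=\tilde O(N^{-5})$. Together with Lemma~\ref{lem:conc}(a) and a union bound over neurons, this proves typicality. Equation~\eqref{eq:logit} follows from (A3), because $\sigma$ is $1$-Lipschitz and $m\le\polylog(K)$.
\end{proof}

\subsection{Bounding the Budget}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
\textbf{The softmax.} Consider a regular state. For $k\ne y$ let $Q_k=\exp(L(x^1_k+x^2_k))$. All logits are nonnegative, so
\[
1-p_y\ge\frac{K-1}{K-1+e^{f_y}},\qquad p_k\le\frac{e^{f_k}}{K-1+e^{f_y}} .
\]
On typical samples, \eqref{eq:logit} and $F_{k,r}(x)\le xL$ turn these bounds into
\begin{equation}\label{eq:soft}
1-p_y\ge\ell/2,\qquad p_k\le 2\ell\,Q_k/K\quad(k\ne y).
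\end{equation}
By independence and~\eqref{eq:L},
\begin{equation}\label{eq:Q}
\E[Q_k\mid H]\le(e^{L\alpha}+N^{-7/2})^2\le2,\qquad \E[Q_k\,x^r_k\mid H]=O(N^{-7/2}).
\end{equation}
We bound $1-p_y$ from above by summing~\eqref{eq:soft} over $k\neq y$. The resulting bound has conditional mean at most $4\ell$.

\smallskip\noindent\textbf{One step.} Fix a neuron $w=w_{j,l,r}$. If $r\notin R$, it does not move and we put $D=0$. Otherwise its negative population gradient is
\[
G=\E\big[(\one\{y=j\}-p_j)\,\sigma'(\ip{w}{\Xb^r})\,\Xb^r\big].
\]
Atypical samples contribute negligibly, by Cauchy--Schwarz. Define
\[
D=\E\big[(1-p_j)\,\sigma'(\ip{w}{\Xb^r})\,x^r_j\;\one\{y=j,\ r\text{ sufficient, typical}\}\big].
\]
The upper bound in~\eqref{eq:D} follows from \eqref{eq:pre}, \eqref{eq:soft} and~\eqref{eq:Q}. For the lower bound, condition on a value of $H$ with $y=j$ and $r$ sufficient. With probability at least $1/8$ the sample is typical and $\ip{w^0}{\Xb^r}\ge c_0\lambda_r$. Since $a\ge-1/N$ and $1/N=o(\lambda_r)$, equation~\eqref{eq:pre} then gives $\ip{w}{\Xb^r}\ge c_0\lambda_r/2$. On this event $\sigma'=\Omega(\lambda_r^{q-1})$, $x^r_j\ge1$ and $1-p_j\ge\ell/2$. This proves~\eqref{eq:D}.

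In the remaining estimates we use only $0\le\sigma'\le1$. Let $\bar e=\frac1K\sum_ke_k$. Besides $D$, typical samples contribute three terms to $\ip{G}{\Mb^r_j}$. By \eqref{eq:soft} and~\eqref{eq:Q}, their sizes are as follows.
\begin{itemize}
\item The coordinate $x^r_j$ of samples with $y=j$ and $r$ insufficient contributes at most $4\gamma e_j$.
\item The coordinate $x^r_j$ of samples with $y\ne j$ contributes $O(N^{-7/2})\,\bar e$.
\item The noise $g^r$, which is independent of $H$ and the $Q_k$, contributes $O(\sigma_g)(e_j+\bar e)$.
\end{itemize}
Therefore
\begin{equation}\label{eq:diag}
|\ip{G}{\Mb^r_j}-D|\le O(N^{-7/2})(e_j+\bar e)+\negl .
\end{equation}

Next let $v\perp\Mb^r_j$ be a unit vector, and put $v_i=\ip{v}{\Mb^r_i}$. Then $v_j=0$ and $\sum_i|v_i|\le\sqrt K$. For $k\ne y$,
\[
|\ip{v}{\Xb^r}|\le C|v_y|+|v_k|+\Big(\sum_{i\ne y,k}|v_i|\,x^r_i+|\ip{v}{g^r}|\Big).
\]
Given $H$, the bracket is independent of $Q_k$ and has mean at most $\kappa$. Hence
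$\E[Q_k|\ip{v}{\Xb^r}|\mid H]\le2(C|v_y|+|v_k|+\kappa)$.
Use this for every $k\ne j$ when $y=j$, and for $k=j$ when $y\ne j$. With~\eqref{eq:soft}, it gives
\begin{equation}\label{eq:off}
|\ip{G}{v}|\le\frac{O(1)}{K}\sum_k(e_j+e_k)(|v_k|+\kappa)+\negl .
\end{equation}

\smallskip\noindent\textbf{Induction.} Let $t<T$. Suppose that the states $0,\dots,t$ are regular and that $\eta\sum_{t'<t}e^{(t')}_{j,r}\le N$ for all $j,r$. This holds for $t=0$. The event that $y=j$ and every modality in $R$ is insufficient has probability $O(K^{-2})$. So $e_j\le e_{j,1}+e_{j,2}+O(K^{-2})$. Since $\eta e_j^{(t)}\le1$ and $\eta T\le K^2N^2$,
\[
\eta\sum_{t'\le t}e^{(t')}_j=O(N^2)\qquad\text{for every }j .
\]
By Lemma~\ref{lem:conc}(b), the sampling errors and the negligible terms add up to at most $2N^2K^{-3}$ over all steps. This is absorbed in both of the next two estimates.

Summing~\eqref{eq:diag} gives~\eqref{eq:a} for $t_2\le t+1$. In particular $a^{(t+1)}\ge-1/N$. Summing~\eqref{eq:off} with $v$ fixed in the direction of $u^{(t+1)}$ gives
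\[
\|u^{(t+1)}\|=O\big(N^2(K^{-1/2}+\kappa)\big)=O(N^{-3}/\sqrt s)\le1/(N\sqrt s).
\]

For the ceiling on $F_{j,r}(1)$, let $t_1\le t$ be the last time at which $F_{j,r}(1)\le L-1$. Such a time exists because $F^{(0)}_{j,r}=0$. Step $t_1$ has $e_{j,r}\le1/K$. Each later step up to $t$ has $e_{j,r}\le\exp(1-L)$, because a sufficient target coordinate is at least $1$. Thus
\[
\eta\sum_{t_1\le t'\le t}e^{(t')}_{j,r}\le 1/K+K^2N^2\exp(1-L)=O(1/N).
\]
By \eqref{eq:D} and~\eqref{eq:a}, each $a_{j,l,r}$ has risen by at most $O(1/N)$ since time $t_1$. So $F^{(t+1)}_{j,r}(1)\le L-1+O(m/N)\le L$, and state $t+1$ is regular.

Finally, \eqref{eq:D} and~\eqref{eq:a} give
\[
\Omega(\lambda_r^{q-1})\,\eta\sum_{t'\le t}e^{(t')}_{j,r}\le a^{(t+1)}+O(N^{-3/2})\le L+2 .
\]
The accumulated error is therefore $O(\lambda_r^{1-q}\log K)$, which is $o(N)$ by (A3). This closes the induction.
\end{proof}

\subsection{From the Budget to the Test Error}

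\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $j$ and $r$. Let $\zeta\in[1,C]$ be the least point of the support of $x^r_j$, given that $y=j$ and $r$ is sufficient. Define the constant $h>1$ by $h^{-q}=1-\varepsilon$. The event
\[
A=\{y=j,\ \ r\text{ sufficient},\ \ x^r_j\le h\zeta,\ \ 3-r\text{ insufficient}\}
\]
has probability $\Omega(K^{-2})$. On $A$ the other modality contributes $F_{j,3-r}(x^{3-r}_j)\le\gamma L=o(1)$. So any joint step with $F_{j,r}(h\zeta)\le\log K$ has $\ell\ge1/3$ on $A$, and hence $e_{j,r}=\Omega(K^{-2})$. If every joint step were of this kind, we would have $B_{j,r}=\Omega(N)$, contrary to Lemma~\ref{lem:budget}.

Thus $F_{j,r}(h\zeta)>\log K$ at some time. The inequality $x\sigma'(x)\le q\sigma(x)$ implies $\sigma(hx)\le h^q\sigma(x)$, so $F_{j,r}(\zeta)>(1-\varepsilon)\log K$ at that time. This value later falls by at most $o(1)$. At the end of training,
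\[
F_{j,r}(\zeta)\ge(1-2\varepsilon)\log K\qquad\text{for all }j,r .
\]

Now take a typical test sample and a class $k\ne y$, and apply~\eqref{eq:logit}. By~\eqref{eq:L}, a sufficient modality adds at least $(1-2\varepsilon)\log K-cL\ge2\varepsilon\log K$ to $f_y-f_k$. An insufficient modality subtracts at most $\rho L=o(\log K)$. The sample is therefore classified correctly unless every modality in $R$ is insufficient. Taking $R=\{r\}$ and $R=\{1,2\}$ gives the two claims.
\end{proof}

\subsection{The Counterexample}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Take $\varepsilon=1/200$, $s=K^{0.1}$, $\gamma=K^{-0.05}$, $\alpha=0$, $c=0.4$, $\rho=1/\log K$ and $\sigma_0=\sigma_g=K^{-1/2}$. In a sufficient modality, let the target coordinate equal $1$ and the active coordinates equal $c$. In an insufficient modality, let them equal $\gamma$ and $\rho$. The modalities differ only in dimension:
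\[
d_1=\lceil K^2N^{-2/(3q)}\rceil,\qquad d_2=\lceil K^2N^{-2/q}\rceil .
\]
Then $\lambda_r^2=K^{-0.9}+d_r/K^2$. Assumption~\ref{ass} holds, and $\lambda_2=(1+o(1))\lambda_1^3$. Also $d_{j,1}(\mathcal D)=d_{j,2}(\mathcal D)$, and this value is positive w.h.p. Equal positive own-class coordinates therefore give an ECS ratio of exactly $1$.

\smallskip\noindent\textbf{Modality 2 is not learned.} Consider a neuron of encoder $2$ at the start of Stage~II. If that encoder was not trained, then $a=0$. If it was, \eqref{eq:window} gives $a\le3\sigma_0\log K=o(\lambda_2)$. Every joint step has $e_{j,2}\le e_{j,1}+K^{-2}$. So $\eta\sum e_{j,2}\le B_{j,1}+1=\tilde O(\lambda_1^{1-q})$ over Stage~II. As long as $a\le\lambda_2$, \eqref{eq:D} gives $D\le\tilde O(\lambda_2^{q-1})e_{j,2}$. By~\eqref{eq:a}, the rise of $a$ through any initial run of such steps is at most
\[
\tilde O\big((\lambda_2/\lambda_1)^{q-1}\big)+O(N^{-3/2})\le\tilde O(\lambda_1^4)+O(N^{-3/2})=o(\lambda_2).
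\]
By induction $a\le\lambda_2$ throughout Stage~II. Hence $F_{j,2}(1)\le m\lambda_2=K^{-\Omega(1)}$.

\smallskip\noindent\textbf{Modality 1 is learned.} Suppose $F_{j,1}(1)\le\log K$ throughout Stage~II. Then $\ell\ge1/3$ on class $j$, so $B_{j,1}=\Omega(\eta T_{\rm joint}/K)=\Omega(N)$, a contradiction. Thus $F_{j,1}(1)\ge\log K-o(1)$ at the end. In particular, every class has a neuron in encoder $1$ with $a\ge1/m$.

\smallskip\noindent\textbf{The error.} By \eqref{eq:L} and~\eqref{eq:logit}, typical samples with modality $1$ sufficient are classified correctly. A typical sample with modality $1$ insufficient has $f_y\le\gamma L+K^{-\Omega(1)}=K^{-\Omega(1)}$. W.h.p.\ it also has a coordinate $k\ne y$ with $x^1_k=\rho$. Then $f_k\ge\sigma(\rho/m)-K^{-\Omega(1)}\ge1/\polylog(K)$, so the sample is misclassified. The test error is $\mu_1\pm\negl$.
\end{proof}

\section{Analysis}

\subsection{Scope of the Assumptions}\label{sec:scope}
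The main text of~\cite{tang} gives no values for $\mu_r$, $n$, $s$, $\sigma_0$ or $T_{\rm joint}$, and it refers to~\cite{huang} for the model. Our conditions compare with those papers as follows.
\begin{itemize}
\item \textbf{Data and sample size.} We take $\mu_r=\Theta(1/K)$ because this scale produces the two rates $1/K$ and $1/K^2$. We impose conditional independence explicitly, and we assume fixed laws for the target coordinates. We take $n$ so large that the empirical gradient tracks the population gradient. This differs from~\cite{azl}, where the number of single-view training samples is capped.
\item \textbf{Sparsity.} The values $s=K^{0.1}$, $\gamma=\Theta(K^{-0.05})$ and $\alpha=K^{-0.6}$ of~\cite{huang} satisfy (A2) for small $\varepsilon$, provided $c<0.45$ and $\sigma_g\le K^{-0.1}$. The range $0.45\le c<1/2$ is covered only for sparser codes.
\item \textbf{Initialization.} Condition (A3) is the strongest restriction. With the value $\sigma_0=K^{-1/2}$ of~\cite{huang}, it requires $K^{1-2\varepsilon/q}\le s+\sigma_g^2d_r\le K^{1-\Omega(1)}$. Data with little noise are covered only for larger $\sigma_0$.
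\item \textbf{Training length.} Theorem~\ref{thm:fail} shows that the lower bound $K^{2+\varepsilon}$ cannot be replaced by $K^2$. We prove nothing for $\eta T>K^{2+2\varepsilon}$.
\end{itemize}

\subsection{The Mutual Information Proxy}
A second result, \cite[Theorem~3.9]{tang}, bounds $I(Y;\Xb^r)$ from below, up to terms that are $o(1)$ here, by
\[
\frac{K-1}{Kq\beta^{q-1}}\,\bar d_r(\mathcal D)^{-q/(q-2)}\sum_j\Lambda_{j,r}^q ,
\]
where $\bar d_r(\mathcal D)$ is the average of the $d_{j,r}(\mathcal D)$. We do not use this bound, and it cannot hold for all trained weights. At the end of Theorem~\ref{thm:main}, every class has $\max_l\ip{w_{j,l,r}}{\Mb^r_j}\ge1/\polylog(K)$. By Jensen's inequality the displayed quantity is then at least $K/\polylog(K)$. However, $I(Y;\Xb^r)\le\log K$.

\section{Discussion and Conclusion}
Under Assumption~\ref{ass}, the $O(1/K^2)$ bound follows from one estimate: each encoder accumulates only $o(K^\varepsilon)$ error per class. The samples that only this encoder can classify then force it to learn within $K^{2+\varepsilon}/\eta$ joint steps. In this regime, ECS balance is neither necessary nor sufficient for the bound. These results concern the sparse coding model and do not bear on the experiments of~\cite{tang}.

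It remains open whether the bound holds for much smaller initial pre-activations, for all $c<1/2$ at $s=K^{0.1}$, and for all longer training times.

\begin{thebibliography}{9}
\bibitem{wang} W.~Wang, D.~Tran, and M.~Feiszli, ``What makes training multi-modal classification networks hard?'' in \emph{Proc. CVPR}, 2020.
\bibitem{huang} Y.~Huang, J.~Lin, C.~Zhou, H.~Yang, and L.~Huang, ``Modality competition: What makes joint training of multi-modal network fail in deep learning? (Provably),'' in \emph{Proc. ICML}, PMLR 162, 2022, pp.~9226--9259.
\bibitem{tang} J.~Tang, Y.~Xu, Y.~Liu, and Q.~Chen, ``Shaping initial state prevents modality competition in multi-modal fusion: A two-stage scheduling framework via fast partial information decomposition,'' arXiv:2509.20840, 2025.
\bibitem{azl} Z.~Allen-Zhu and Y.~Li, ``Towards understanding ensemble, knowledge distillation and self-distillation in deep learning,'' arXiv:2012.09816, 2020.
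\bibitem{zhang} Y.~Zhang, P.~E. Latham, and A.~Saxe, ``Understanding unimodal bias in multimodal deep linear networks,'' in \emph{Proc. ICML}, 2024, arXiv:2312.00935.
\bibitem{cao} Y.~Cao, Z.~Chen, M.~Belkin, and Q.~Gu, ``Benign overfitting in two-layer convolutional neural networks,'' arXiv:2202.06526, 2022.
\bibitem{chid} M.~Chidambaram, X.~Wang, C.~Wu, and R.~Ge, ``Provably learning diverse features in multi-view data with midpoint mixup,'' arXiv:2210.13512, 2022.
\bibitem{novikoff} A.~B.~J. Novikoff, ``On convergence proofs on perceptrons,'' in \emph{Proc. Symposium on the Mathematical Theory of Automata}, vol.~12, 1962, pp.~615--622.
\bibitem{feller} W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd~ed. Wiley, 1971, Section~XVI.5.
\end{thebibliography}

\end{document}
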